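# A note on the worst case in exponential Efron-Stein inequalities

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that a bounded function $f$ of $n$ independent variables satisfies $V^+(f)\le 1$, where $V^+$ is the one-sided Efron-Stein operator of [1]. Then $\Pr\{f-Ef>t\}\le e^{-t^2/2}$ by Corollary 3 in [12]. I show how far this can be improved for given $n$. For an explicit function $I$ the tail is at most $e^{-nI(t/\sqrt n)}$ (Theorem 6). For $t\le(2-\epsilon)\sqrt n$ and $n\ge n_0(\epsilon)$ the square root of a binomial variable attains this bound up to a factor of order $1+t$ (Theorem 8). In particular

$$\Pr\{f-Ef>t\}\le\exp\left(-\frac{t^2}{2}-\frac{t^3}{\sqrt{18n}}\right),\tag{1}$$

and $18$ cannot be replaced by a smaller number. I also treat self-bounded functions, find the exact large deviation exponent for i.i.d. variables with any given finitely supported law, and sharpen the entropy bound of [12] with an optimal first correction term. Refinements depending on $n$ are known for sums [8] and for bounded differences [11], but I know of none under a hypothesis on $V^+$.

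## 2 A flow on one coordinate

For a bounded probability density $h$ with respect to a probability measure $\mu$ put $H(h)=E[h\ln h]$, $R(z)=E[\max(z,h)]$ and

$$T(h)=4\int_0^\infty\left(\max(z,1)^{-1/2}-R(z)^{-1/2}\right)dz .$$

The integrand is nonnegative and vanishes for $z\ge\sup h$. Both functionals depend only on the law of $h$. As functions of this law, $H$ and $R(z)$ are linear, so $T$ is concave.

For the rest of this section $\mu$ lives on $\{1,\dots,m\}$ and has positive masses. Let $u_i=\mu\{1,\dots,i\}$ and $w_i=1/u_{i-1}-1/u_i$. Sums weighted by $w_i$ run over $2\le i\le m$. For functions $\varphi,\psi$ define

$$(M\varphi)_i=\sum_{j\le i}\mu(j)(\varphi_i-\varphi_j),\qquad B(\varphi,\psi)_i=\sum_{j\le i}\mu(j)(\varphi_i-\varphi_j)(\psi_i-\psi_j).$$

Then

$$(M\varphi)_1=0,\qquad (M\varphi)_{i+1}-(M\varphi)_i=u_i(\varphi_{i+1}-\varphi_i).\tag{2}$$

So $M\varphi$ can be prescribed freely for $i\ge2$, it determines $\varphi$ up to a constant, and it is nondecreasing exactly when $\varphi$ is. The operator $M$ is a discrete relative of the hazard rate transformation in [4].

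**Lemma 1** *(i) $MB(\varphi,\psi)=(M\varphi)(M\psi)$.*

*(ii) If $E[h]=1$ then $E[h\psi]=\psi_1+\sum w_i(1+Mh)_i(M\psi)_i$.*

*(iii) If $h$ is a nondecreasing density and $\gamma=\sqrt{1+Mh}-1$, then $T(h)=4\sum w_i\gamma_i^2$.*

**Proof.** (i) By polarization we can assume $\varphi=\psi$. We have

$$B(\varphi,\varphi)_{i+1}-B(\varphi,\varphi)_i=(\varphi_{i+1}-\varphi_i)\left((M\varphi)_{i+1}+(M\varphi)_i\right).$$

Multiply by $u_i$ and use (2). This shows that the two sides of (i) have the same increments, and both vanish at $i=1$.

(ii) By (2) and summation by parts

$$E[\psi]-\psi_1=\sum_{i<m}\left(\frac1{u_i}-1\right)\left((M\psi)_{i+1}-(M\psi)_i\right)=\sum w_i(M\psi)_i.$$

The covariance of $h$ and $\psi$ is $E[B(h,\psi)]$, which by this formula and (i) equals $\sum w_i(Mh)_i(M\psi)_i$. Add the two identities.

(iii) Since $R(z)=1+E[(z-h)_+]$, we have $R=1$ on $[0,h_1]$, $R'=u_i$ on $(h_i,h_{i+1})$, $R(h_i)=(1+\gamma_i)^2$ and $R(h_m)=h_m$. Therefore

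$$\begin{aligned}\sum w_i\gamma_i^2&=\sum_{i<m}\left(\frac1{u_i}-1\right)(\gamma_{i+1}^2-\gamma_i^2)=\int_0^{h_m}(1-R')(1-R^{-1/2})\,dz\\&=\int_0^{h_m}(1-R^{-1/2})\,dz-\left(\sqrt{h_m}-1\right)^2 .\end{aligned}$$

The last square equals $\int_0^{h_m}(1-\max(z,1)^{-1/2})\,dz$. ■

**Lemma 2** *For every density $h$ there are $\alpha_\tau(i,j)\ge0$, continuous in $\tau\in[0,1]$, with the following property. If the Markov chain $Z$ starts with law $h\mu$ and jumps from $i$ to $j$ at rate $\alpha_\tau(i,j)\mu(j)$, then $Z_1$ has law $\mu$, and for every $\tau$*

$$E\Big[\sum_j\mu(j)\,\alpha_\tau(Z_\tau,j)^2\Big]=T(h).$$

**Proof.** Label the points so that $h$ is nondecreasing. Then $\gamma$ is nondecreasing and $\gamma_1=0$. Put $r(\tau)=1+(1-\tau)\gamma$ and define $h^\tau$ and $\varphi^\tau$ by

$$E[h^\tau]=1,\quad Mh^\tau=r(\tau)^2-1,\qquad \varphi_1^\tau=0,\quad M\varphi^\tau=\frac{2\gamma}{r(\tau)}.\tag{3}$$

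Then $h^0=h$, $h^1=1$, and $\varphi^\tau$ is nondecreasing. With $\alpha_\tau(i,j)=(\varphi_i^\tau-\varphi_j^\tau)_+$ the generator of the chain is $\psi\mapsto-B(\varphi^\tau,\psi)$. Lemma 1 gives for every $\psi$

$$-E[h^\tau B(\varphi^\tau,\psi)]=-\sum w_i\,2\gamma_ir_i(\tau)(M\psi)_i=\frac{d}{d\tau}E[h^\tau\psi].$$

Thus $h^\tau\mu$ solves the forward equation, and by uniqueness it is the law of $Z_\tau$. The expectation in the statement is then $E[h^\tau B(\varphi^\tau,\varphi^\tau)]=\sum w_ir_i^2(2\gamma_i/r_i)^2=T(h)$. ■

The quadratic cost of the rates is the action of the upwind transport quasi-metric studied in [6], specialized to the complete graph. What we need from it here is the closed formula for $T$.

## 3 The rate function

Write $\mathrm{kl}(x,q)=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q}$. For $q\in(0,1)$, $p=1-q$ and $0\le s\le s_q:=2(1-\sqrt q)/\sqrt p$ let

$$x_q(s)=\left(\sqrt q+\frac s2\sqrt p\right)^2\in[q,1],\qquad K_q(s)=\mathrm{kl}(x_q(s),q).$$

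The number $s_q$ decreases from $2$ to $0$ as $q$ goes from $0$ to $1$. Define

$$I(s)=\inf\{K_q(s):s_q\ge s\}\quad\text{for }0\le s<2,\qquad I(s)=\infty\quad\text{for }s\ge2.$$

A density with two values equals $x/q$ with probability $q$ and $(1-x)/p$ with probability $p$, where $q<x\le1$. Writing $x=x_q(s)$ and using Lemma 1 (iii), we find for such a density

$$H(h)=K_q(s),\qquad T(h)=\frac{4(\sqrt x-\sqrt q)^2}{p}=s^2.\tag{4}$$

**Lemma 3** *$I(s)\ge s^2/2+s^3/\sqrt{18}$ for all $s\ge0$, and the difference is $O(s^4)$ as $s\to0$.*

**Proof.** Let $x=x_q(s)$ and $L=\ln\frac{xp}{q(1-x)}$. From $x'=\sqrt{px}$ we get for $s<s_q$

$$K_q'=\sqrt{px}\,L,\qquad K_q''=\frac{pL}2+\frac p{1-x},\qquad K_q'''=\left(\frac p{1-x}\right)^{3/2}\frac{1+x}{2\sqrt{x(1-x)}}.\tag{5}$$

So $K_q(0)=K_q'(0)=0$ and $K_q''(0)=1$. Since $p\ge1-x$ and $(1+x)^2-8x(1-x)=(3x-1)^2$, we have $K_q'''\ge\sqrt2$. Equality holds at $s=0$ if $q=1/3$. Both claims follow from Taylor's formula. ■

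We will twice use the following observation.

(∗) Let $\chi$ be continuous on a compact interval and $C^2$ in its interior. If $\{\chi''>0\}$ is an interval or empty, and $\chi''$ vanishes identically on no subinterval, then $\chi$ has at most two maximizers.

Indeed, $\chi$ is strictly convex on that interval and strictly concave on either side of it.

**Proposition 4** *If $h$ is a bounded density, $s>0$ and $T(h)\ge s^2$, then $H(h)\ge I(s)$.*

**Proof.** The density is not constant, so $\ell=H(h)>0$. Fix $Y>\sup h$. The laws on $[0,Y]$ with mean $1$ and $H\le\ell$ form a compact convex set, on which $T$ is continuous. Let $\pi$ be a maximizer of $T$ on this set, and let $R$ belong to $\pi$. Differentiating along segments shows that $\pi$ also maximizes, on the same set, the integral of

$$\eta(y)=2\int_0^Y\max(z,y)R(z)^{-3/2}\,dz .$$

The value of this linear problem is a concave function of the prescribed mean and the entropy bound. It is finite near $(1,\ell)$ and nondecreasing in the entropy bound. A supergradient $(\xi,\lambda)$, with $\lambda\ge0$, provides Lagrange multipliers, so every point in the support of $\pi$ maximizes

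$$\chi(y)=\eta(y)-\xi y-\lambda y\ln y$$

on $[0,Y]$. Now $\chi''(y)=2R(y)^{-3/2}-\lambda/y$ has the sign of $2y-\lambda R(y)^{3/2}$. This function is concave, because $R$ is convex. It cannot vanish on an interval, since there $R$ would be a positive multiple of the strictly concave function $y^{2/3}$.

By (∗) the law $\pi$ has at most two atoms, and it has two because $T(\pi)\ge s^2>0$. By (4) there are $q$ and $s'\in[s,s_q]$ with $K_q(s')\le\ell$. As $K_q$ is increasing, $I(s)\le K_q(s)\le\ell$. ■

## 4 Tail bounds in $n$ variables

Now let $(\Omega,\mu)$ be the product of probability spaces $(\Omega_k,\mu_k)$, $k=1,\dots,n$. For bounded measurable $f$ let $S_y^kf$ be the function obtained by setting the $k$-th argument to $y$, and let

$$V^+(f)=\sum_kE_{y\sim\mu_k}\left[(f-S_y^kf)_+^2\right].$$

**Proposition 5** *Let the $\Omega_k$ be finite with positive masses, and suppose $V^+(f)\le af+b$ with $a\ge0$. Put $v=aE[f]+b$. Let $X$ have law $\nu$ on $\Omega$, let $h_k$ be the conditional $\mu_k$-density of $X_k$ given $X_1,\dots,X_{k-1}$, and let $\mathcal T=\sum_kE_\nu[T(h_k)]$. Then*

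$$E_\nu[f]-E[f]\le\sqrt{v\mathcal T}+\frac a4\mathcal T.$$

**Proof.** Given $X$, run independent chains $Z^1,\dots,Z^n$, where $Z^k$ starts at $X_k$ and has the rates $\alpha^k$ which Lemma 2 assigns to $h_k$. The paths $Z^1,\dots,Z^{k-1}$ depend on $X$ only through $X_1,\dots,X_{k-1}$. Conditionally on these paths and these variables, $X_k$ therefore still has density $h_k$, so $Z^k_1$ has law $\mu_k$. It follows that the vector $Z_\tau=(Z^1_\tau,\dots,Z^n_\tau)$ has law $\nu$ at time $0$ and law $\mu$ at time $1$.

Let $F(\tau)=E[f(Z_\tau)]$. By Cauchy-Schwarz and Lemma 2

$$\begin{aligned}-F'(\tau)&=E\Big[\sum_k\sum_y\mu_k(y)\,\alpha_\tau^k(Z_\tau^k,y)\,(f-S_y^kf)(Z_\tau)\Big]\\&\le\sqrt{\mathcal T\,E[V^+(f)(Z_\tau)]}\le\sqrt{\mathcal T\,(aF(\tau)+b)}.\end{aligned}$$

For $a=0$ we integrate. For $a>0$ we integrate the derivative of $\sqrt{aF+b+\epsilon}$ and let $\epsilon\to0$. This gives $\sqrt{aF(0)+b}\le\sqrt v+a\sqrt{\mathcal T}/2$, and squaring gives the claim. ■

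Coupling one coordinate after the other, and then conditioning on the tail event as in the next proof, is Marton's method [9].

**Theorem 6** *Let $f$ be a bounded measurable function of $n$ independent variables with $V^+(f)\le af+b$, where $a\ge0$. Put $v=aE[f]+b$. Then for $t>0$*

$$\Pr\left\{f-Ef>\sqrt v\,t+\frac a4t^2\right\}\le\exp\left(-nI\left(\frac t{\sqrt n}\right)\right)\le\exp\left(-\frac{t^2}2-\frac{t^3}{\sqrt{18n}}\right).$$

**Proof.** The second inequality is Lemma 3. For the first we begin with finite spaces. Let $A$ be the event in question, assume $\mu(A)>0$, and take $\nu=\mu(\cdot\,|A)$. Proposition 5 and the chain rule for relative entropy give

$$\frac1n\sum_kE_\nu[T(h_k)]>\frac{t^2}n,\qquad\frac1n\sum_kE_\nu[H(h_k)]=\frac1n\ln\frac1{\mu(A)}.\tag{6}$$

Mix the laws of the densities $h_k$ with the weights appearing in these averages. The mixture is the law of a bounded density $h$. Concavity gives $T(h)>t^2/n$, and linearity gives $nH(h)=-\ln\mu(A)$. Proposition 4 now gives the result.

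In general, choose refining sequences of finite partitions of the $\Omega_k$ such that the conditional expectations $f_j$ of $f$, given the product cells, converge almost surely to $f$. This is possible because $f$ is measurable with respect to countably many rectangles. Let $X$ have law $\mu$, and let $X^{(k)}$ be $X$ with its $k$-th coordinate resampled. Then $f_j(X)-f_j(X^{(k)})$ is the conditional expectation of $f(X)-f(X^{(k)})$, given the cells of $X$ and of the new coordinate. By Jensen's inequality $V^+(f_j)\le af_j+b$ on all cells of positive measure. Since $Ef_j=Ef$, the finite case and Fatou's lemma complete the proof. ■

The choice $a=0$, $b=1$ gives (1) and shows that $f-Ef\le2\sqrt n$ almost surely. This improves Corollary 3 in [12] and Corollary 3 in [1]. For bounded functions it also improves the quadratic case of Theorem 3.1 in [5], whose variance proxy dominates $V^+$. For $a>0$, the deviation $u=\sqrt v\,t+at^2/4$ satisfies $t^2/2\ge u^2/(2v+au)$, so the tail bound of Corollary 4 in [12] is improved as well.

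## 5 Lower bounds

We first check that the infimum defining $I$ stays away from degenerate parameters.

**Lemma 7** *For $\epsilon\in(0,2)$ there is $\delta>0$ such that every $s\in(0,2-\epsilon]$ admits a $q$ with $I(s)=K_q(s)$ and $\delta\le q\le x_q(s)\le1-\delta$.*

**Proof.** For fixed $s$ a minimizer exists, because $K_q(s)$ is continuous in $q$ and tends to infinity as $q\to0$. If the claim fails, there are $s^{(j)}\le 2-\epsilon$ with minimizers $q^{(j)}$ and corresponding values $x^{(j)}$ such that $(s^{(j)},q^{(j)},x^{(j)})\to(s,q,x)$, where $q=0$ or $x=1$.

If $s=0$, then $x=q\in\{0,1\}$. By (5), $K'''_{q^{(j)}}$ tends to infinity uniformly on $[0,s^{(j)})$, which contradicts the expansion in Lemma 3.

If $s>0$, minimality gives $\limsup\mathrm{kl}(x^{(j)},q^{(j)})\le K_{q'}(s)$ whenever $s_{q'}>s$. This excludes $q=0$. Hence $x=1$, $s=s_q$, $0<q<1$, and $K_q(s)\le K_{q'}(s)$ for all $q'<q$. But $s_q<2\sqrt p$, so

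$$\frac{\partial}{\partial q}\sqrt{x_q(s)}=\frac1{2\sqrt q}-\frac s{4\sqrt p}>0.$$

As $x\to1$, the derivative of $\mathrm{kl}$ in its first argument tends to $+\infty$, while the derivative in its second argument stays bounded. So $K_{q'}(s)$ is strictly increasing in $q'$ just below $q$, a contradiction. ■

**Theorem 8** *For $\epsilon\in(0,2)$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $0<t\le(2-\epsilon)\sqrt n$ there is $q\in(0,1)$ such that the function*

$$f=2\sqrt{\frac{N+1}{1-q}},\qquad N=X_1+\dots+X_n,$$

*of independent Bernoulli variables with mean $q$ satisfies $V^+(f)\le1$ and*

$$\Pr\{f-Ef>t\}\ge\frac c{1+t}\exp\left(-nI\left(\frac t{\sqrt n}\right)\right).$$

**Proof.** Let $s=t/\sqrt n$, and take $\delta$, $q$ and $x=x_q(s)$ from Lemma 7. The function decreases only when one of the $N$ ones is replaced by a zero. Hence

$$V^+(f)=4N\left(\sqrt{N+1}-\sqrt N\right)^2\le1.$$

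By Jensen's inequality $Ef\le2\sqrt{(nq+1)/p}$. So $f-Ef>t$ holds as soon as

$$N>nq+t\sqrt{p(nq+1)}+\frac{t^2p}4.$$

Since $nx=nq+t\sqrt{npq}+t^2p/4$, the right side is at most $nx+s/(2\sqrt q)<nx+\delta^{-1/2}$.

Consider the integers $j=nx+d$ with

$$\delta^{-1/2}\le d\le\delta^{-1/2}+1+\frac{\sqrt n}{1+t}.$$

There are at least $\sqrt n/(1+t)$ of them, and $j/n\le1-\delta/2$ if $n_0$ is large. On $[\delta,1-\delta/2]$ the second derivative of $\mathrm{kl}(\cdot,q)$ is at most $4/\delta$, and the first derivative vanishes at $q$. Using $x-q\le s$ we get

$$n\,\mathrm{kl}(j/n,q)\le n\,\mathrm{kl}(x,q)+\frac4\delta\,d\left(s+\frac dn\right)\le nI(s)+C,$$

where $C$ depends only on $\delta$. Finally $\Pr\{N=j\}\ge(2n)^{-1/2}e^{-n\,\mathrm{kl}(j/n,q)}$ by Lemma 17.5.1 in [3]. Sum over $j$. ■

Take $t=s\sqrt n$ with $s$ small and fixed, and let $n\to\infty$. Together with Lemma 3 the theorem shows that the constant $18$ in (1) is optimal.

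The two theorems also tell us how many variables are needed to approach the Gaussian bound of [12]. For large $t$ and $n\ge t^6$ the example reaches a constant multiple of $e^{-t^2/2}/t$. For $n\le t^{6-\eta}$ every admissible function falls short of $e^{-t^2/2}$ by a factor of at least $\exp(t^{\eta/2}/\sqrt{18})$. I have not closed the gap of order $1+t$ between Theorems 6 and 8.

The example carries over to self-bounded functions.

**Corollary 9** *With $\epsilon,c,n_0$ as above, let $n\ge n_0$, $t>0$ and $t+1\le(2-\epsilon)\sqrt n$. For $a>0$, $b\in\mathbb R$ and $v\ge a^2/4$ there is a function $f$ of $n$ Bernoulli variables with $V^+(f)\le af+b$, $aE[f]+b=v$ and*

$$\Pr\left\{f-Ef>\sqrt v\,t+\frac a4t^2\right\}\ge\frac c{2+t}\exp\left(-nI\left(\frac{t+1}{\sqrt n}\right)\right).$$

**Proof.** Let $g$ be the function of Theorem 8 for the deviation $t+1$, minus its mean. By the Efron-Stein inequality $E[g^2]\le1$. So we can choose $\sigma\ge0$ with $(a^2/4)E[(g+\sigma)_+^2]=v$, and then $\sqrt v\le a(\sigma+1)/2$. Put $f=(a/4)(g+\sigma)_+^2-b/a$. This is a convex nondecreasing function of $g$, so

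$$V^+(f)\le\frac{a^2}4(g+\sigma)_+^2\,V^+(g)\le af+b.$$

The event in question is $\{af+b>(\sqrt v+at/2)^2\}$, and it contains $\{g>t+1\}$. ■

So far the example was allowed to choose the distribution of the variables. Next I show that $T$ also gives the exact exponent when the distribution is prescribed. For a probability measure $\mu_0$ on a finite set, with positive masses, define

$$I_{\mu_0}(s)=\inf\Big\{\sum_l\theta_lH(h_l):\ \sum_l\theta_lT(h_l)>s^2\Big\}.$$

The infimum is over finite families of $\mu_0$-densities $h_l$ and positive weights $\theta_l$ with sum $1$, and $\inf\emptyset=\infty$.

**Theorem 10** *For $s>0$ let $P_n$ be the supremum of $\Pr\{f-Ef>s\sqrt n\}$ over all functions $f$ of $n$ independent variables with law $\mu_0$ such that $V^+(f)\le1$. Then $P_n\le e^{-nI_{\mu_0}(s)}$ for all $n$, and $n^{-1}\ln P_n\to-I_{\mu_0}(s)$.*

**Proof.** The upper bound is (6). For the lower bound we first fix one density $h$ with $T=T(h)>0$ and order the points as in Lemma 2. Formula (3) defines a nonnegative nondecreasing function $\varphi^\tau$ for all $\tau\in(-\infty,1]$. We have $\partial_\tau M\varphi^\tau=(M\varphi^\tau)^2/2$, so Lemma 1 (i) gives

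$$\partial_\tau\varphi^\tau=\tfrac12B(\varphi^\tau,\varphi^\tau)=\tfrac12V^+(\varphi^\tau).$$

For a probability vector $\omega$ put

$$G(\omega)=\min_{\tau\le1}\left(E_\omega[\varphi^\tau]+\frac{1-\tau}2\,T\right).$$

Each increment

$$\varphi^\tau_{i+1}-\varphi^\tau_i=\frac{2(\gamma_{i+1}-\gamma_i)}{u_i\,r_i(\tau)\,r_{i+1}(\tau)}$$

is zero or strictly convex in $\tau$. The objective is therefore strictly convex or equal to $(1-\tau)T/2$, and its minimizer $\tau(\omega)$ is unique. The minimizer is bounded uniformly in $\omega$, so it is continuous, and hence uniformly continuous, in $\omega$. Since the left derivative at the minimizer is not positive,

$$E_\omega\left[V^+(\varphi^{\tau(\omega)})\right]\le T.\tag{7}$$

By Lemma 2 the derivative vanishes at $\tau=0$ when $\omega=h\mu_0$. With Lemma 1 this gives

$$G(h\mu_0)-G(\mu_0)\ge E[h\varphi^0]+\frac T2-E[\varphi^1]=2\sum w_i\gamma_i^2+\frac T2=T.\tag{8}$$

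Now let $\omega$ be the empirical measure of $n$ variables. Changing one of them from $i$ to $j$ produces a vector $\omega'$ with

$$n\left(G(\omega)-G(\omega')\right)\le\varphi_i^{\tau(\omega')}-\varphi_j^{\tau(\omega')}=\varphi_i^{\tau(\omega)}-\varphi_j^{\tau(\omega)}+o(1),$$

uniformly in $\omega,i,j$. By (7) the function $nG(\omega)$ satisfies $V^+\le n(T+o(1))$.

Given a family with $\bar T=\sum\theta_lT(h_l)>s^2$, form disjoint blocks of $n_l=\lfloor\theta_ln\rfloor$ variables with empirical measures $\omega_l$. Let $g=\sum n_lG_l(\omega_l)$, where $G_l$ belongs to $h_l$, and $G_l=0$ if $h_l=1$. Then $V^+(g)\le n(\bar T+o(1))$, and by the law of large numbers $Eg=n\sum\theta_lG_l(\mu_0)+o(n)$.

Fix possible values of the $\omega_l$ which converge to $h_l\mu_0$. They occur together with probability $\exp(-n\sum\theta_lH(h_l)+o(n))$ by Theorem 11.1.4 in [3]. On this event $g-Eg\ge n(\bar T-o(1))$ by (8). Dividing $g$ by the square root of the bound on $V^+(g)$ gives an admissible function whose deviation exceeds $s\sqrt n$ for large $n$. ■

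The idea of testing a concentration inequality on a function of the empirical measure is due to Gozlan [7].

## 6 Sharpening the entropy bound

For $\beta>0$ let $E_{\beta f}$ be the expectation under the density $h=e^{\beta f}/E[e^{\beta f}]$, and let $S_f(\beta)=H(h)$. Theorem 2 in [12] states that $S_f(\beta)\le(\beta^2/2)E_{\beta f}[V^+(f)]$. Define

$$\Psi(v)=\int_0^{\sqrt v}\frac{y\,dy}{(1+\sqrt8\,y)^{1/2}}=\frac v2-\frac{\sqrt2}3v^{3/2}+O(v^2)\qquad(v\to0).$$

This function is increasing and concave, and $\Psi(v)<v/2$ for $v>0$.

**Theorem 11** *For a bounded measurable function $f$ of $n$ independent variables and $\beta>0$*

$$S_f(\beta)\le n\,\Psi\left(\frac{\beta^2}nE_{\beta f}[V^+(f)]\right).$$

*For no $n$ does this hold with $\Psi$ replaced by a function of the form $v/2-cv^{3/2}+o(v^{3/2})$ with $c>\sqrt2/3$.*

**Proof.** By the subadditivity of entropy (Theorem 4.10 in [2]) and Jensen's inequality it suffices to treat $n=1$. We have to show $H(h)\le\Psi(J(h))$, where $J(h)=E[hV^+(\ln h)]$. In terms of the law $\pi$ of $h$,

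$$J=\frac12\iint k\,d\pi\,d\pi,\qquad k(y,y')=\max(y,y')\ln^2(y/y').$$

For a density with two positive values, $J=pxL^2=K_q'(s)^2$ in the notation of (5). From $K_q'''\ge\sqrt2$ we get $(K_q'')^2\ge1+\sqrt8\,K_q'$. Therefore

$$K_q(s)=\int_0^s\frac{K_q'}{K_q''}\,dK_q'\le\Psi\left(K_q'(s)^2\right),$$

which is the claim in this case.

In general, let $v\mapsto A+\lambda v$ be a tangent of $\Psi$, so that $\lambda>0$. Fix a compact interval in $(0,\infty)$ whose interior contains $1$ and the range of $h$. Let $\pi$ maximize $H-\lambda J$ among the laws with mean $1$ on this interval. As in Proposition 4 there is $\xi$ such that all points in the support of $\pi$ maximize

$$\chi(y)=y\ln y-\lambda\int k(y,y')\,\pi(dy')-\xi y.$$

Differentiation gives

$$y\chi''(y)=1-\lambda\int\kappa\left(\ln\frac y{y'}\right)\pi(dy'),\qquad\kappa(z)=\begin{cases}2+2z&z\ge0,\\2e^{-z}(1-z)&z\le0.\end{cases}$$

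The function $\kappa$ is convex. It is strictly convex on the negative axis and has slope $2$ on the positive axis. So $y\chi''(y)$ is concave in $\ln y$ and constant on no interval. By (∗) the law $\pi$ has at most two atoms, and the maximum of $H-\lambda J$ is at most $A$. Taking the infimum over all tangents proves the inequality.

For the last assertion let $f$ be the sum of $n$ Bernoulli variables with mean $q=1/3$, and let $\beta=L$. Then $S_f(\beta)/n=K_{1/3}(s)$ and $v=\beta^2E_{\beta f}[V^+(f)]/n=K_{1/3}'(s)^2$. By (5), $K_{1/3}(s)=v/2-(\sqrt2/3)v^{3/2}+O(v^2)$ as $s\to0$. ■

Nonlinear entropy inequalities of this form were obtained in [10] for the Dirichlet form of the hypercube. Theorem 11 concerns $V^+$ and holds for all marginal distributions.
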